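# Local Conditions for Uniqueness in Complementarity Problems on Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed complementarity problems on graphs of bounded degree, possibly infinite, with local and uniformly continuously differentiable data. Jacobian conditions are imposed only at solutions of the problem and of its limits along the graph. Suppose that these solutions are regular and that none of these problems has a nontrivial connected set of solutions. We prove that the solution is then unique exactly when any two solutions that agree at infinity have relative index +1. For infinite-horizon problems, a stability-type condition at the same solutions gives uniqueness by itself. Neither result needs strict complementarity. We also show that a homogeneous problem on an infinite graph whose solutions are all regular has either one solution or continuum many. Examples show that the limits cannot be ignored and that the hypothesis on connected sets cannot be removed in general. Under a boundary condition, the results cover bounded solutions of nonlinear complementarity problems.

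## 1 Introduction

Let $V$ be a connected graph of bounded degree and let $M=[0,1]^V$. Suppose that each site $i\in V$ carries a function $F_i$ of its own variable and those of its neighbors. The *mixed complementarity problem (MCP)* asks for $x\in M$ such that, for every $i$,

$$F_i(x)\ge0\ \text{ if } x_i=0,\qquad F_i(x)=0\ \text{ if } 0<x_i<1,\qquad F_i(x)\le0\ \text{ if } x_i=1. \tag{1}$$

The *nonlinear complementarity problem (NCP)* is the same problem without upper bounds. Infinite-horizon models with occasionally binding constraints and games of local interaction lead to such problems with $V$ infinite.

When $V$ is finite, uniqueness can be established by examining the Jacobian at solutions alone, because the indices of the solutions add up to one. This argument is due to Saigal-Simon [11] and Kolstad-Mathiesen [7]. Simsek-Ozdaglar-Acemoglu [14] freed it from strict complementarity by means of partial P-matrices. Its advantage over global conditions is that (1) may be used in verifying the hypothesis.

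For infinitely many variables, earlier work has taken other routes. One is to assume a contraction property on the whole space, as in Dobrushin [3] and Horst-Scheinkman [5]. Another is to reduce the model to finitely many equations, as in Kehoe-Levine [6] and Shannon [12]. Closest in spirit to our work are Fiedler-Scheel-Vishik [4] and Bakker-van den Berg [2]. They show, for certain elliptic and nonlocal equations, that several solutions constant along an unbounded axis force further bounded solutions. They apply Conley theory to translation along that axis, which has no counterpart on a general graph.

The index argument does not carry over directly. In the supremum norm, the compactness needed for degree theory is missing. In the product topology, the Jacobian does not determine the index. Truncating the graph can create new solutions (Example 1). In fact, the literal extension of [14] is false: an affine problem on the half-line can have exactly two solutions, both passing every Jacobian test vacuously (Example 2).

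We show that local conditions do govern uniqueness once they are also imposed on the *limits* of the problem, which describe the network as seen from far away.

- If all solutions are regular and there is no nontrivial connected set of solutions, then multiplicity always produces two solutions that agree at infinity and have opposite orientation (Theorem 1).
- If all solutions satisfy a stability-type condition, the hypothesis on connected sets is unnecessary for infinite-horizon problems and in two further cases (Theorem 2). It cannot be removed in general (Example 3).
- For homogeneous problems on infinite graphs with regular solutions, the odd number theorem is replaced by the alternative "one or continuum many" (Theorem 3).
- Regularity and uniqueness throughout a class closed under limits give a global error bound, and a method for its finite members that uses linearly many function evaluations (Theorem 4).

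The main tool is a product formula for signed counts of solutions (Proposition 2), which takes the place of the index sum. The use of limits to obtain uniform estimates comes from the theory of limit operators [9].

Section 2 states the results. Section 3 constructs the relative index and proves the product formula, Section 4 proves the theorems, and Section 5 gives the examples.

We write $\|\cdot\|$ for the supremum norm and its operator norm, $d$ for graph distance, and $B(i,r)$ for the ball of radius $r$ around $i$. The matrix $\nabla F(x)$ has entries $\partial_jF_i(x)$ and acts on $\ell^\infty=\ell^\infty(V)$. For $S\subset V$, $A|_S$ is a principal submatrix, $x|_S$ is a restriction, and $1_S$ is the diagonal matrix that indicates $S$. The coordinatewise projection onto $M$ is $\pi$. Following [14], we put

$$I^{NB}(x)=\{i\mid 0<x_i<1\},\qquad I^F(x)=\{i\mid F_i(x)=0\}.$$

## 2 Uniqueness Results on Networks

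### 2.1 Network Problems and Local Conditions

Fix constants $\Delta,L$ and a continuous nondecreasing function $\omega$ with $\omega(0)=0$. A *network problem* $P=(V,F)$ consists of a connected graph with degrees at most $\Delta$ and $C^1$ functions $F_i$ of $x|_{B(i,1)}$ such that, on $M$,

$$\|F(x)\|\le L,\qquad \|\nabla F(x)\|\le L,\qquad \|\nabla F(x)-\nabla F(y)\|\le\omega(\|x-y\|). \tag{2}$$

Vector variables and longer bounded ranges of interaction can be accommodated by adding sites and edges. A solution always exists, by the Schauder-Tychonoff theorem applied to $x\mapsto\pi(x-F(x))$.

A problem $P$ with root $o\in V$ is a *limit* of problems $P^n$ with roots $o^n$ if there are radii $r_n\to\infty$ and root-preserving graph isomorphisms $B(o,r_n)\to B(o^n,r_n)$ under which $F^n_i\to F_i$ in $C^1$ for every $i$. By the Arzelà-Ascoli theorem and a diagonal argument, every sequence of rooted problems has a subsequence with a limit, which is unique up to isomorphism. Uniformly bounded vectors attached to the problems can be made to converge coordinatewise as well, and solutions then converge to solutions. We call this *passing to a limit*.

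A class of problems is *closed* if it contains, up to isomorphism, all limits of its members for all choices of roots. Any family together with its limits is closed. A single finite problem forms a closed class. So does a single *homogeneous* problem, meaning one whose graph automorphisms preserving $F$ have finitely many orbits. Throughout, $\mathcal C$ is a closed class.

**Definition 1** Let $x$ be a solution. An operator $A$ *reverses no signs at* $x$ if $v=0$ is the only $v\in\ell^\infty$ with

$$v_i=0\ \text{ off } I^F(x),\qquad (Av)_i=0\ \text{ on } I^{NB}(x),\qquad v_i(Av)_i\le0\ \text{ on } I^F(x)\setminus I^{NB}(x). \tag{3}$$

The solution is *regular* if $\nabla F(x)$ reverses no signs at $x$ and $\nabla F(x)|_{I^{NB}(x)}$ maps $\ell^\infty(I^{NB}(x))$ onto itself. It is *positive* if $\nabla F(x)+\lambda I$ reverses no signs at $x$ for every $\lambda\ge0$.

This is the sign property of partial P-matrices in [14, Lemma 3]. Under *strict complementarity*, $I^{NB}(x)=I^F(x)$, positivity says that $\nabla F(x)|_{I^F(x)}$ has no eigenvalue in $(-\infty,0]$. It then follows from linear stability of $\dot x=-F(x)$ in the unconstrained coordinates. In general, positivity holds if $\nabla F(x)|_{I^F(x)}$ is positive row diagonally dominant with a uniform margin, as one sees at a coordinate where $|v_i|$ is nearly maximal.

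For $x\in M$, put $D_x=1_{I^{NB}(x)}$ and

$$T_x=\nabla F(x)D_x+I-D_x .$$

Two vectors are *asymptotic* if, for every $c>0$, they differ by more than $c$ at only finitely many sites. The *relative index* of asymptotic solutions $x,y$ is

$$\operatorname{ind}(y\,|\,x)=\operatorname{sign}\det\big((T_x^{-1}T_y)|_S\big)\quad\text{for all sufficiently large finite } S\subset V. \tag{4}$$

Proposition 1 shows that this is well defined under the first of the following assumptions.

**Assumption REG (Regularity):** Every solution of every problem in $\mathcal C$ is regular.

**Assumption POS (Positivity):** Every solution of every problem in $\mathcal C$ is positive.

**Assumption DET (Determinacy):** No problem in $\mathcal C$ has a set of solutions that is connected in the product topology and contains more than one point.

We show in Lemma 4 that POS implies REG.

### 2.2 Uniqueness for the MCP

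**Theorem 1** Assume REG and DET, and let $P\in\mathcal C$. Then $P$ has a unique solution if and only if $\operatorname{ind}(y\,|\,x)=+1$ for every pair of asymptotic solutions $x,y$ of $P$.

The condition makes no comparison between solutions that differ at infinity, yet it excludes them. For a finite problem satisfying the hypothesis of [14, Theorem 4], all solutions are regular and isolated, with $\det T_x>0$. Theorem 1 therefore contains that result for $C^1$ functions.

A *chain* is a graph $J\times\{1,\dots,m\}$, where $J\subset\mathbb Z$ is an interval of dates and distinct sites are adjacent when their dates differ by at most one. By an infinite-horizon problem we mean a problem on an infinite chain. Its limits arise from time shifts and are again on chains.

**Theorem 2** Assume POS and at least one of the following:

(a) DET holds.

(b) Every problem in $\mathcal C$ is on a chain.

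(c) For every solution $x$ of every problem in $\mathcal C$, all connected components of the subgraph $I^F(x)$ are finite.

(d) Every problem in $\mathcal C$ is affine and all its solutions are strictly complementary.

Then every problem in $\mathcal C$ has a unique solution.

Under REG, each of (c) and (d) implies DET, so either may also replace DET in Theorem 1. We do not know whether POS alone suffices on the lattices $\mathbb Z^k$ with $k\ge2$.

Consider a game in which each player has two actions and a payoff that depends on neighbors. Let $x_i$ be the probability of action 1, and let $F_i$ be the expected advantage of action 0. Then (1) describes the Nash equilibria, and an equilibrium is strict exactly when $I^F(x)=\emptyset$. Case (c) gives the following.

**Corollary 1** If a homogeneous two-action game on a connected graph of bounded degree has only strict Nash equilibria, mixed strategies being allowed, then it has exactly one.

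The next theorem needs neither DET nor a sign condition.

**Theorem 3** A homogeneous problem on an infinite graph, all of whose solutions are regular, has either exactly one solution or $2^{\aleph_0}$ solutions.

Let $e(y)=y-\pi(y-F(y))$ be the residual of $y\in M$.

**Theorem 4** Assume REG, and suppose that every problem in $\mathcal C$ has a unique solution. There are $C>0$ and $\theta\in(0,1)$ such that, for every problem in $\mathcal C$ with solution $x$,

$$|y_i-x_i|\le C\sup_{j\in V}\theta^{d(i,j)}|e_j(y)|\qquad\text{for all } y\in M,\ i\in V. \tag{5}$$

For a member of $\mathcal C$ with $n$ sites, $x$ can be approximated within $\tau\le1/2$ using $O(n\log(1/\tau))$ evaluations of the functions $F_i$.

The constants depend only on $\mathcal C$, but they come from compactness and are not explicit. Shin-Anitescu-Zavala [13] prove exponential decay of sensitivity near a regular solution of a nonlinear program. The bound (5) holds on all of $M$.

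### 2.3 Uniqueness for the NCP

Suppose now that the $F_i$ are defined for all $x\ge0$.

**Assumption BC (Boundary Condition):** There is $\beta>0$ such that $F_i(x)>0$ whenever $x_i\ge\beta$ and $x_j\le2x_i$ for all $j\in B(i,1)$.

A bounded solution of the NCP then has $x_i<\beta$ for all $i$. Otherwise some $i$ would have $x_i\ge\max(\beta,\|x\|/2)$, giving $x_iF_i(x)>0$. Likewise, no solution of the MCP on $[0,\beta]^V$ attains an upper bound. This proves the following reduction.

**Corollary 2** Assume BC, and suppose that $x\mapsto F(\beta x)$ satisfies (2). The bounded solutions of the NCP are exactly $\beta$ times the solutions of this network problem. In particular, the NCP has a unique bounded solution whenever Theorem 1 or 2 gives uniqueness for the network problem.

## 3 Relative Indices and Their Properties

We work with Robinson's normal map [10],

$$N(u)=F(\pi u)+u-\pi u,\qquad u\in\ell^\infty .$$

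Solutions $x$ correspond bijectively to zeros $z$ of $N$ through $x=\pi z$ and $z=x-F(x)$. The correspondence preserves asymptotic pairs and is a homeomorphism in both the norm and the product topology. We have $I^{NB}(x)=\{i\mid 0<z_i<1\}$ and $I^F(x)=\{i\mid 0\le z_i\le1\}$. All zeros lie in $Q^V$, where $Q=[-L,1+L]$.

Call a diagonal matrix *admissible at* $x$ if its entries lie in $[0,1]$, equal 1 on $I^{NB}(x)$, and equal 0 off $I^F(x)$.

**Lemma 1** An operator $A$ reverses no signs at $x$ if and only if $AD+I-D$ is injective for every admissible $D$.

**Proof.** If $(AD+I-D)u=0$, then $v=Du$ satisfies (3) and $u=v-Av$. Conversely, if $v$ satisfies (3) and $u=v-Av$, then $v=Du$ for some admissible $D$, and $(AD+I-D)u=0$. In both cases, $u=0$ if and only if $v=0$. **Q.E.D.**

Since $T_x$ is block triangular, it follows that $T_x$ is invertible at a regular solution. For finite $V$, $\det(AD+I-D)$ is a convex combination of the minors $\det(A|_J)$ with $I^{NB}(x)\subset J\subset I^F(x)$. This justifies the comparison with [14] made after Theorem 1.

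Given $\delta>0$ and $z\in\ell^\infty$, let $\mathcal T(z)$ be the convex set of operators

$$\nabla F(\pi z)D+I-D+E. \tag{6}$$

Here $\|E\|\le\delta$, and $D$ is diagonal with entries in $[0,1]$, with $D_{ii}=1$ if $\delta<z_i<1-\delta$ and $D_{ii}=0$ if $z_i\notin[-\delta,1+\delta]$. Note that $T_{\pi z}\in\mathcal T(z)$.

**Lemma 2** Under REG there is $\delta\in(0,1]$ such that, for every problem in $\mathcal C$ and every $z$ with $\|N(z)\|\le\delta$,

$$\|Tv\|\ge\delta\|v\|\qquad\text{for all } T\in\mathcal T(z),\ v\in\ell^\infty .$$

Under POS the same holds for all operators $(1-t)T+tI$ with $t\in[0,1]$.

**Proof.** Suppose the claim fails for each $\delta=1/n$, with data $z^n,D^n,t^n,v^n$, where $\|v^n\|=1$ and $t^n=0$ in the first case. Root the $n$th problem at a site where $|v^n_i|\ge1/2$, and pass to a limit. We obtain a solution $x$ of a problem in $\mathcal C$, an admissible $D$, and a bounded $v\ne0$ with

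$$(A_tD+I-D)v=0,\qquad A_t=(1-t)\nabla F(x)+tI .$$

This is impossible for $t=1$. For $t<1$, $A_t$ is a positive multiple of $\nabla F(x)+\lambda I$ with $\lambda=t/(1-t)$, and Lemma 1 gives a contradiction. **Q.E.D.**

We need the following form of the method of continuity.

**Lemma 3** Let $H_0,H_1$ be Lipschitz self-maps of $\ell^\infty$, and put $H_t=(1-t)H_0+tH_1$. Suppose that $\|H_t(u)-H_t(u')\|\ge\delta\|u-u'\|$ for all $t\in[0,1]$ and all $u,u'$. If one $H_t$ is onto, then all are homeomorphisms, and $H_t^{-1}(w)$ is jointly continuous in $(t,w)$.

**Proof.** If $H_t$ is onto, the equation $H_s(u)=w$ is equivalent to
$$u=H_t^{-1}\big(w-(s-t)(H_1-H_0)(u)\big).$$
The right side is a contraction when $|s-t|$ is below a constant independent of $t$. Hence every $H_s$ is onto. Continuity follows from $\delta\|H_s^{-1}(w')-u\|\le\|w'-H_s(u)\|$ with $u=H_t^{-1}(w)$. **Q.E.D.**

Fix $\delta$ as in Lemma 2, and fix $\varepsilon\in(0,\delta]$ with $\omega(\varepsilon)\le\delta/2$. Let $\|N(z)\|\le\delta$ and $x=\pi z$. Write $\bar u$ for the vector obtained by projecting each $u_i$ onto $[z_i-\varepsilon,z_i+\varepsilon]$. The *reference map at* $z$ is

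$$H(u)=N(\bar u)+T_x(u-\bar u).$$

It satisfies

$$H_i(u)=N_i(u)\quad\text{whenever } |u_j-z_j|\le\varepsilon \text{ for all } j\in B(i,1). \tag{7}$$

**Lemma 4** Assume REG or POS.

(i) For all $u,u'$, we have $H(u)-H(u')=T(u-u')$ for a matrix $T$ of the form (6) with $\|E\|\le\delta/2$ and with $T_{ij}=0$ when $d(i,j)>1$.

(ii) $H$ is a homeomorphism if REG holds and $N(z)=0$, and also if POS holds. Moreover, POS implies REG.

(iii) Distinct zeros of $N$ are more than $\varepsilon$ apart. Two zeros that differ by at most $\varepsilon$ outside a finite set are asymptotic.

**Proof.** (i) Write $\bar u-\bar u'=D'(u-u')$ and $\pi\bar u-\pi\bar u'=D''(\bar u-\bar u')$, with $D',D''$ diagonal and with entries in $[0,1]$. Since $\varepsilon\le\delta$, we can choose $D''$ to meet the restrictions in (6). Let $\bar A$ be the mean of $\nabla F$ on the segment from $\pi\bar u'$ to $\pi\bar u$. The claim holds with
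$$D=D''D'+D_x(I-D'),\qquad E=(\bar A-\nabla F(x))D''D'.$$

(ii) Under POS, Lemma 3 applied to $T_x$ and $I$ shows that $T_x$ is onto. This gives REG. In both cases of the claim, $T_x$ is therefore onto. By (i) and the convexity of $\mathcal T(z)$, Lemma 3 applies to $H$ and $T_x$.

(iii) The first claim follows from (i), (7) and Lemma 2. If the second failed, the zeros would differ by at least some $c>0$ at infinitely many sites. Taking these sites as roots and passing to a limit gives distinct zeros at most $\varepsilon$ apart, a contradiction. **Q.E.D.**

We next define a degree relative to a homeomorphism $H$ of $\ell^\infty$. Let $U$ be open, and let $\Psi:U\to\ell^\infty$ be continuous with compact zero set. Suppose that $\Psi-H$ takes values in $\mathbb R^S$ for a finite set $S$. Put

$$d_H(\Psi,U)=\deg\big(\Psi\circ H^{-1},\ H(U)\cap\mathbb R^S\big),$$

where $\deg$ is the Brouwer degree at 0. By the reduction property of the degree, this does not depend on $S$. It is additive in $U$. It is also invariant under homotopies $(H_t,\Psi_t)$ with a common $S$, provided that $H_t^{-1}$ is jointly continuous and $\{(t,u)\mid\Psi_t(u)=0\}$ is compact.

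**Proposition 1** Assume REG. Let $x,y$ be asymptotic solutions with zeros $z,z'$. Let $H$ be the reference map at $z$, and let $U$ be the open ball of radius $\varepsilon/2$ around $z'$. For all sufficiently large finite $S$, the sign in (4) is nonzero and equals $d_H(N,U)$. Under POS it equals $+1$.

**Proof.** The set $S_0=\{i\mid |z_i-z_i'|>\varepsilon/2\}$ is finite. Let $S$ contain all sites within distance 2 of $S_0$, and put $T^S=T_y1_S+T_x(I-1_S)$. Then $T^S\in\mathcal T(z')$, with

$$D=D_y1_S+D_x(I-1_S),\qquad E=(\nabla F(x)-\nabla F(y))D_x(I-1_S).$$

Indeed, row $i$ of $E$ vanishes unless $B(i,1)$ misses $S_0$, so $\|E\|\le\omega(\varepsilon)$.

Consider the homotopies

$$H_t(u)=(1-t)H(u)+tT_x(u-z'),\qquad \Psi_t(u)=(1-t)N(u)+tT^S(u-z').$$

Lemma 3 applies to $H_t$. By (7), on $U$ the difference $\Psi_t-H_t$ is supported within distance 1 of $S$. By Lemma 4(i) at $z'$, each $u\in U$ satisfies $\Psi_t(u)=T(u-z')$ for some $T\in\mathcal T(z')$. Thus $z'$ is the only zero of $\Psi_t$ in $U$.

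It follows that $d_H(N,U)$ is the sign of the determinant of $T^ST_x^{-1}$, an injective finite-rank perturbation of the identity. This operator is conjugate to $I+(T_x^{-1}T_y-I)1_S$, whose determinant is the one in (4).

Under POS, the operators $((1-t)T_x+tI)^{-1}((1-t)T^S+tI)$ are injective by Lemma 2. They have the form $I+K_t1_S$ with $K_t$ continuous in $t$. Their determinant never vanishes and equals 1 at $t=1$, so it is positive at $t=0$. **Q.E.D.**

We now use DET to divide local solutions into finitely many separated classes. Given an integer $r$ and a number $\eta>0$, let

$$\Sigma_i=\{u\in Q^{B(i,r+1)}\mid N_j(u)=0\text{ for all } j\in B(i,r)\}.$$

Two points of this compact set belong to the same *cell at* $i$ if a finite sequence in $\Sigma_i$, with steps shorter than $\eta$, joins them. There are finitely many cells at $i$. They are compact and at least $\eta$ apart.

**Lemma 5** Assume DET. For every integer $k\ge0$ and every $\gamma>0$, there are $r\ge k$ and $\eta\in(0,\gamma]$ with the following property. In every problem of $\mathcal C$, any two points of a cell at $i$ differ by less than $\gamma$ on $B(i,k)$.

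**Proof.** Otherwise, for $r=n$ and $\eta=1/n$ with $n$ large, there is a joining sequence whose endpoints differ by at least $\gamma$ on $B(i_n,k)$. Pass to a limit $(V,F)$ with roots $i_n$. Transfer the sequences to growing balls in $V$, and extend their points by zero.

Along a subsequence, these finite sets converge in the Hausdorff metric of the compact metrizable space $Q^V$. Their limit is connected because the steps tend to zero. It consists of zeros of $N$ and has more than one point, contrary to DET. **Q.E.D.**

Fix $k\ge0$ and $\gamma\le\varepsilon/2$, and take $r,\eta$ from Lemma 5. A vector *lies in* a cell if its restriction does, and a solution lies in a cell if its zero does. Let $\Gamma^+$ be the open $\eta/2$-neighborhood of a cell $\Gamma$ in $\mathbb R^{B(i,r+1)}$. The separation of cells gives

$$\Sigma_i\cap\overline{\Gamma^+}=\Gamma. \tag{8}$$

For $W\subset V$, let $N^W(u)=N(u,0)|_W$ be the map obtained by freezing the coordinates outside $W$ at 0. Its zeros lie in $Q^W$. If $W$ is finite, then $N^W$ differs from the identity by a bounded map, so its degree on $\mathbb R^W$ is 1.

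Fix a site $o$, and let $\Lambda=B(o,r+1)$. The *weight* of a cell $\Gamma$ at $o$ is the integer $a(\Gamma)=\deg(N^\Lambda,\Gamma^+)$. All zeros of $N^\Lambda$ lie in $\Sigma_o$, so

$$\sum_\Gamma a(\Gamma)=1. \tag{9}$$

Call a site $i$ *far* if $d(o,i)\ge2r+3$. For a solution $x$, let $Y(x)$ be the set of solutions that lie in the same cell as $x$ at every far site.

**Proposition 2** Assume REG and DET. For every solution $x$, the set $Y(x)$ is finite and its members are asymptotic to $x$. There is an integer $b(x)$ such that, for every cell $\Gamma$ at $o$,

$$\sum_{y\in Y(x),\ y\text{ in }\Gamma}\operatorname{ind}(y\,|\,x)=a(\Gamma)\,b(x). \tag{10}$$

**Proof.** Let $z$ be the zero of $x$, let $H$ be the reference map at $z$, and let $\Gamma_i$ be the cell of $x$ at $i$. For far $i$, the ball $B(i,r+1)$ misses $\Lambda$. Define the open set

$$U=\Big\{u\in\ell^\infty(V\setminus\Lambda)\ \Big|\ \sup_{i\text{ far}}\operatorname{dist}\big(u|_{B(i,r+1)},\Gamma_i\big)<\eta/2\Big\},$$

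with an empty supremum taken to be 0. By Lemma 5, every $u\in U$ satisfies $|u_i-z_i|<\varepsilon$ at all far sites.

We cut the network along the boundary of $\Lambda$ by the homotopy

$$\Psi_t=(1-t)N+t\,\big(N^\Lambda\times N^{V\setminus\Lambda}\big).$$

Only the equations at distance $r+1$ or $r+2$ from $o$ change. In particular, those on $B(o,r)$, and on $B(i,r)$ for far $i$, stay fixed. By (7), on $\mathbb R^\Lambda\times U$ the map $\Psi_t-H$ is supported in $B(o,2r+3)$.

Every zero of $\Psi_t$ lies in $Q^V$. By (8), a zero in the closure of $\Gamma^+\times U$ lies in $\Gamma$ and in every far $\Gamma_i$, and hence in $\Gamma^+\times U$ itself. The set of pairs $(t,u)$ with $u\in\Gamma^+\times U$ and $\Psi_t(u)=0$ is therefore closed and bounded. The Lipschitz homeomorphism $H$ sends these $u$ into a fixed finite-dimensional space, so the set is compact. Thus $d_H(\Psi_t,\Gamma^+\times U)$ is independent of $t$.

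At $t=0$, the zeros correspond to the members of $Y(x)$ that lie in $\Gamma$. By Lemma 4(iii), they are asymptotic to $z$ and isolated, hence finite in number. By Proposition 1 and additivity, the degree is the left side of (10).

To evaluate the degree at $t=1$, let $O\subset\mathbb R^\Lambda$ be bounded and open, and let $g:\overline O\to\mathbb R^\Lambda$ be continuous with no zero on $\partial O$. Put

$$\mu(g,O)=d_H\big(g\times N^{V\setminus\Lambda},\ O\times U\big).$$

The compactness argument above shows that $\mu$ is well defined, additive and homotopy invariant. By additivity, $b(x)=\mu(\mathrm{id},O)$ is the same for all $O$ containing 0.

The Brouwer degree is the only integer-valued function of $(g,O)$ that is additive, homotopy invariant, and equal to 1 on $(\mathrm{id},O)$ when $0\in O$ (Amann-Weiss [1]). The function $\mu+(1-b(x))\deg$ has these three properties. Hence $\mu=b(x)\deg$. Taking $g=N^\Lambda$ and $O=\Gamma^+$ gives (10). **Q.E.D.**

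## 4 Proofs of the Uniqueness Results

### 4.1 Proof of Theorem 1

Necessity is clear, since $\operatorname{ind}(x\,|\,x)=1$. For sufficiency, take $k=0$ and $\gamma=\varepsilon/2$, and fix a site $o$. Let $x$ be any solution. Summing (10) over all cells and using (9) gives $b(x)=|Y(x)|>0$. It follows from (10) that every weight is nonnegative and that the cell of $x$ has positive weight.

The weights are integers, they add up to 1, and they do not depend on $x$. Hence all solutions lie in the same cell at $o$. By Lemma 5, any two zeros satisfy $|z_o-z'_o|<\varepsilon/2$. Since $o$ was arbitrary, Lemma 4(iii) gives $z=z'$. **Q.E.D.**

### 4.2 Proof of Theorem 2

Case (a) follows from Lemma 4(ii), Proposition 1 and Theorem 1. In each remaining case we establish DET.

*Case (b).* We first show that any two zeros $z,z'$ of a problem $P\in\mathcal C$ are asymptotic. The argument adapts the closing and shadowing technique of hyperbolic dynamics [8].

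Suppose they are not asymptotic. Reversing time if necessary, we find $c>0$ and dates $t_n\to\infty$, with $t_{n+1}-t_n\to\infty$, at which $z$ and $z'$ differ by at least $c$. After taking a subsequence, the translates of $F,z,z'$ by $t_n$ converge.

Form a finite problem $P_n$ from the dates $t_n,\dots,t_{n+1}-1$ by arranging them in a ring. Each function reads its cyclic neighbors in place of its original ones. Because the translates by $t_n$ and $t_{n+1}$ have the same limit, two facts follow:

- The normal map of $P_n$, evaluated at the restriction of $z$ or of $z'$, tends to zero in norm.
- Every limit of the $P_n$ as $n\to\infty$ is a limit of $P$, whether or not the roots stay near the seam.

For all $n$ beyond some $n_0$, every solution of $P_n$ is positive. Otherwise, for infinitely many $n$, Lemma 1 would give a solution of $P_n$ and a nonzero kernel vector of some $A_tD+I-D$. Passing to a limit as in Lemma 2 would contradict POS for $\mathcal C$.

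Thus $\mathcal C\cup\{P_n\mid n\ge n_0\}$ is closed and satisfies POS. Take $\delta,\varepsilon$ for this larger class. Let $u$ be the restriction of $z$ or $z'$ to $P_n$, with $n$ so large that $\|N(u)\|\le\delta\varepsilon$. By Lemma 4, the reference map at $u$ has a zero within $\|N(u)\|/\delta$ of $u$. By (7), this is a zero of the normal map of $P_n$. Hence $P_n$ has two distinct solutions for large $n$.

But the closed class $\{P_n\}$ satisfies POS, and it satisfies DET because its solutions are isolated. This contradicts case (a).

All zeros of $P$ therefore lie in one translate of the separable space of vectors that vanish at infinity. They are more than $\varepsilon$ apart, so there are only countably many. This implies DET.

*Case (c).* We show that each coordinate is locally constant on the solution set, in the product topology. At a solution $x$, this is clear for $i\notin I^F(x)$. Let $W$ be a component of $I^F(x)$. Any solution $y$ sufficiently near $x$ agrees with $x$ at the finitely many sites adjacent to $W$, since the inequalities in (1) are strict there. These inequalities persist, so the vector equal to $y$ on $W$ and to $x$ elsewhere is again a solution. It is close to $x$ in norm, so it equals $x$ by Lemma 4(iii). Thus $y|_W=x|_W$, and DET follows.

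*Case (d).* Strict complementarity means that no zero has a coordinate equal to 0 or 1. On a connected set of solutions, each coordinate is therefore always 0, always 1, or always interior. Since $F$ is affine, the difference of two such solutions satisfies (3) with $A=\nabla F$, and so it vanishes. **Q.E.D.**

### 4.3 Proof of Theorem 3

The solution set is nonempty, compact and metrizable, so it is countable or has cardinality $2^{\aleph_0}$. Suppose it is countable and has more than one point. Then DET holds. By Baire's theorem the isolated points are dense, so there are two isolated solutions $x^1,x^2$.

Fix a site $o$. Choose $k$ large and $\gamma$ small, so that for $l=1,2$ no other solution lies in the cell $\Gamma^l$ of $x^l$ at $o$. Formula (10) reads $1=a(\Gamma^l)b(x^l)$. Hence both cells have nonzero weight.

The orbit of $o$ is infinite, because every site is within a bounded distance of it. Choose $o_1,o_2,\dots$ in this orbit so that the balls $\Lambda_j=B(o_j,r+1)$ are disjoint. By symmetry, there are two cells of nonzero weight at each $o_j$. Choose either one and call it $\Gamma_j$.

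Let $W$ be a finite set containing $\Lambda_1,\dots,\Lambda_n$, and let $W'$ be the rest of $W$. The linear homotopy from $N^W$ to $N^{\Lambda_1}\times\dots\times N^{\Lambda_n}\times N^{W'}$ has all its zeros in $Q^W$ and leaves the equations on each $B(o_j,r)$, $j\le n$, unchanged. By (8),

$$\deg\big(N^W,\ \Gamma_1^+\times\dots\times\Gamma_n^+\times\mathbb R^{W'}\big)=a(\Gamma_1)\cdots a(\Gamma_n)\ne0 .$$

So $N^W$ has a zero lying in $\Gamma_1,\dots,\Gamma_n$. Letting $n\to\infty$ and $W\uparrow V$, we obtain a zero of $N$ lying in every $\Gamma_j$. Different choices of cells give different zeros, which contradicts countability. **Q.E.D.**

### 4.4 Proof of Theorem 4

Let $z$ be the zero of $x$, let $H$ be its reference map, and put $u=y-F(y)$. There are $r\ge1$ and $\kappa>0$, depending only on $\mathcal C$, such that

$$\max_{j\in B(i,r)}|e_j(y)|\le\kappa\quad\Longrightarrow\quad\max_{j\in B(i,1)}|u_j-z_j|\le\varepsilon. \tag{11}$$

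Otherwise, passing to a limit would give a problem in $\mathcal C$ with two solutions.

We have $N(u)=F(y-e(y))-F(y)+e(y)$. Where the premise of (11) holds, (7) therefore gives $|H_i(u)|\le(L+1)\max_{B(i,1)}|e_j(y)|$. Elsewhere, we use the fact that $\|H(u)\|$ is bounded by a constant. Together these give, for all $i$,

$$|H_i(u)|\le C_1\max_{j\in B(i,r)}|e_j(y)| .$$

Write $H(u)=T(u-z)$ as in Lemma 4(i), so that $\|T\|\le L+2$. Choose $\theta\in(0,1)$ with $(\theta^{-1}-1)(L+2)\le\delta/2$. Fix a site $o$, and let $\Theta$ be the diagonal matrix with entries $\theta^{d(o,i)}$. The matrix $T'$ with entries $\theta^{d(o,i)-d(o,j)}T_{ij}$ is within $\delta/2$ of $T$, so it belongs to $\mathcal T(z)$. Since $\Theta H(u)=T'\Theta(u-z)$, Lemma 2 gives

$$\delta|u_o-z_o|\le\|\Theta H(u)\|\le C_1\theta^{-r}\sup_j\theta^{d(o,j)}|e_j(y)| .$$

As $|y_o-x_o|\le|e_o(y)|+|u_o-z_o|$, this proves (5).

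For the last assertion, suppose we know $y\in M$ with $\|y-x\|\le s$. Initially $s=1$. Choose a number $q>0$ and an integer $R$ with $C(L+2)\max(q,2\theta^R)\le1/2$. For each site $i$, take a $qs$-net of

$$\{y'\in[0,1]^{B(i,R+1)}\mid \|y'-y|_{B(i,R+1)}\|\le s\},$$

with size bounded independently of $n$ and $s$. Select a point $y'$ of the net that minimizes $\max_{B(i,R)}|e_j(y')|$.

The map $e$ is $(L+2)$-Lipschitz, so this minimum is at most $(L+2)qs$. The extension of $y'$ by $x$ has residual at most $2(L+2)s$ everywhere. By (5), $|y'_i-x_i|\le s/2$. Doing this for every $i$ halves the error bound with $O(n)$ evaluations. **Q.E.D.**

## 5 Examples

### 5.1 Example for Theorem 2

Here the Jacobian at one date is controlled by the equilibrium condition at the next.

**Example 1** For $t\in\mathbb Z$, let $\varphi_t:[0,1]\to[0,1]$ and $g_t:[0,1]^2\to[0,\infty)$ be bounded in $C^1$, with equicontinuous derivatives. Put

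$$F_t(x)=x_t-\varphi_{t-1}(x_{t-1})-g_t(x_t,x_{t+1}).$$

Assume that there are constants with $\kappa_1+\kappa_2<1$ such that

$$\partial_1g_t(a,b)\le\kappa_1,\qquad|\varphi_t'(a)+\partial_2g_t(a,b)|\le\kappa_2\qquad\text{whenever } b\ge\varphi_t(a).$$

This region need not be convex, and neither inequality is required outside it. All limits satisfy the same hypotheses.

At a solution, either $x_{t+1}=1$ or $F_{t+1}(x)\ge0$, so $x_{t+1}\ge\varphi_t(x_t)$. Hence $A=\nabla F(x)$ has $A_{tt}\ge1-\kappa_1$ and $|A_{t,t+1}+A_{t+1,t}|\le\kappa_2$. If $v$ satisfies (3) for $A+\lambda I$ with $\lambda\ge0$, then $v_t(Av)_t\le0$ for all $t$. For small $s>0$,

$$0\ge\sum_te^{-s|t|}v_t(Av)_t\ge\big(1-\kappa_1-\kappa_2-O(s)\big)\sum_te^{-s|t|}v_t^2 ,$$

so $v=0$. Thus POS holds, and Theorem 2(b) gives a unique solution.

Truncations need not inherit this property. Take $\varphi_t(a)=a/2$ and $g_t(a,b)=8\max(a/2-b,0)^2$. The unique solution is $x=0$, and strict complementarity fails at every date. Yet every truncation to a finite interval with zero boundary values is solved by both $(0,\dots,0)$ and $(0,\dots,0,1)$.

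### 5.2 The Limits Cannot Be Ignored

**Example 2** On the half-line $\{0,1,2,\dots\}$, let

$$F_0(x)=1-2x_1,\qquad F_t(x)=5-4x_{t-1}-2x_{t+1}\quad(t\ge1).$$

This is a two-action coordination game. The vectors $x\equiv0$ and $x\equiv1$ are solutions with $I^F(x)=\emptyset$, so both are regular and positive.

There are no other solutions. If $x_t>0$, then $F_t(x)\le0$. This forces $x_{t+1}\ge1/2$ and, when $t\ge1$, $x_{t-1}\ge3/4$. A nonzero solution thus has all coordinates positive, and therefore all at least $3/4$. Then $F_0(x)<0$, so $x_0=1$. Inductively, $F_t(x)=1-2x_{t+1}<0$ and $x_t=1$.

Both the uniqueness theorem and the odd number theorem therefore fail if only the solutions of the problem itself are examined. The limit problem on $\mathbb Z$ reveals the failure. It has a segment of solutions, given by $x_t=1$ for $t\ge0$, any $x_{-1}\in[3/4,1]$, and $x_{t-1}=(5-2x_{t+1})/4$ for $t\le-1$.

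### 5.3 Assumption DET Cannot Be Removed

**Example 3** We construct a smooth problem over the binary tree with exactly two solutions, which are not asymptotic. All solutions of the problem and of its limits are positive and strictly complementary. Each node has a bistable switch whose unstable position is excluded by one of its subtrees. The construction uses an expanding map of a branched curve, in the manner of Williams [15].

*The curve.* Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Put $\nu(s)=\sigma(s-1)-\sigma(-s-1)$. Use cylindrical coordinates $\xi=(\rho,\psi,\zeta)$ on $\mathbb R^3$, and let $p(s)=(1,s,\nu(s))$.

The compact set $K=p(\mathbb R)$ consists of two circles joined by an arc. It is the union of $K_0=p([-\frac12,\frac12])$ and the disjoint sets $K_\pm=p(\pm[\frac12,\infty))$, which meet $K_0$ only at $p(\pm\frac12)$.

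Choose a smooth $g_0:\mathbb R\to[-1,1]$ that vanishes only at 0, equals $s$ near 0, and equals $\pm1$ for $\pm s\ge1/4$. On a small neighborhood $U$ of $K$, disjoint from the axis and inside the Cartesian cube $(-2,2)^3$, define smooth functions by

$$h=\nu(8\psi),\quad g=g_0(\psi)\quad\text{near }K_0,\qquad\qquad h=g=\pm1\quad\text{near }K_\pm .$$

The map $\Phi(\xi)=(1,8\psi,h(\xi))$ sends $U$ into $K$, and $\Phi(p(s))=p(8s)$. On $K$, each of the equations $g(\xi)=0$ and $\Phi(\xi)=p(0)$ has the single solution $p(0)$.

Let $c(\xi,\xi')$ be smooth, with values in $[0,1]$ and compact support in
$$\{(\xi,\xi')\in U\times U\mid\cos(8\psi'-\psi)>0\},$$
such that $c(\Phi(\xi'),\xi')=1$ for all $\xi'\in K$.

*The problem.* Each node $v$ of the rooted binary tree has children $v0,v1$ and variables $w_v\in[0,1]$ and $\xi_v\in[-2,2]^3$. Let $G_v$ be the vector with components

$$\big(\rho_v-1,\ \ \alpha_v,\ \ \zeta_v-h(\xi_{v0})\big)$$

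in the cylindrical frame at $\xi_v$, where

$$\alpha_{u0}=\tfrac18\sin(8\psi_{u0}-\psi_u),\qquad\alpha_{u1}=g(\xi_{u1})-4(1-w_u),\qquad\alpha_{\rm root}=g(\xi_{\rm root}).$$

Extend $G_v$ smoothly to the whole box using cutoffs that are supported in $U$ and equal 1 near both projections of the support of $c$. Define

$$F_v^w=1-2w_v\,c(\xi_v,\xi_{v0})\prod_{u\text{ adjacent to }v}\sigma(2w_u),\qquad F_v^\xi=(1-\sigma(2w_v))\,\xi_v+\sigma(2w_v)\,G_v .$$

After rescaling the cube, this is a network problem with four sites per node. Its other limits have the same equations on trees in which every node has a parent.

*The solutions.* The following argument applies to the problem and to each limit. If $w_v>0$, then $F_v^w\le0$. Hence $w_v\ge1/2$, $c(\xi_v,\xi_{v0})>0$, and $w_u>0$ at every neighbor $u$. So either $w\equiv0$, which gives $\xi\equiv0$, or $w_v\ge1/2$ at every node.

In the second case every $\xi_v$ lies in $U$, so $G_v=0$ for all $v$. The choice of the support of $c$ now gives $\xi_v=\Phi(\xi_{v0})\in K$ for all $v$. Thus $c=1$ and $F_v^w=1-2w_v$, so $w_v\in\{1/2,1\}$. Since $|g|\le1$, the equation $\alpha_{v1}=0$ excludes $w_v=1/2$. Therefore $w\equiv1$ and $\xi_{v1}=p(0)$ for all $v$.

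On the rooted tree we also have $\xi_{\rm root}=p(0)$, and $\xi_v=p(0)$ implies $\xi_{v0}=p(0)$. The problem thus has exactly two solutions, $(w,\xi)\equiv(0,0)$ and $(w,\xi)\equiv(1,p(0))$.

*Positivity.* At every solution of the problem or of a limit, $F_v^w=\pm1$. Hence $I^F=I^{NB}$ consists of the $\xi$ variables. If $w\equiv0$, the Jacobian on these variables is the identity. If $w\equiv1$, then in the cylindrical frames it equals $I-Z$, where the only possibly nonzero components of $Z$ are

$$(Z\dot\xi)^\psi_{u0}=\tfrac18\dot\psi_u,\qquad(Z\dot\xi)^\zeta_v=\partial_\psi h(\xi_{v0})\,\dot\psi_{v0}.$$

Therefore $\|Z^n\|=O(8^{-n})$, and the spectrum of the Jacobian lies within $1/8$ of 1. Rescaling the cube only multiplies this Jacobian by 4. So POS holds, although uniqueness fails.

As Theorem 2 requires, DET fails. The limit along the roots $0,00,000,\dots$ contains a two-sided path with $v_{j+1}=v_j0$. For each $s\in\mathbb R$, it has the solution with $w\equiv1$, with $\xi_{v_j}=p(8^{-j}s)$ on this path, and with $\xi=p(0)$ elsewhere.
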